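# LOWER BOUNDS FOR THE NUCLEOLUS OF NETWORK DISCONNECTION GAMES

Claude

*Autonomous unpublished manuscript*

#### Abstract

Baïou and Barahona rank the checkpoint locations of a network by the nucleolus of the Network Disconnection Game. For $n$ nodes and $m$ arcs they compute it with $O(m^2)$ minimum cuts. We study how far this can be improved. Our lower bounds hold already for deciding which of two arcs has the larger payoff, when every $st$-path has five arcs.

If the arcs are divided between two parties, they must exchange $\Omega(n^2/\log^2 n)$ bits. We deduce that an algorithm that sees the network only through degrees, distances and minimum cuts (with real node weights and uncapacitated arcs) needs $\Omega(n/\log^4 n)$ such queries. A variant of the known algorithm needs only $O(n\log n)$. These bounds are unconditional. Under the $k$-Cycle Hypothesis, no word RAM algorithm solves the problem in $O(m^{2-\epsilon})$ time. The problem is also P-complete.

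## 1. Introduction

Let $G=(V,A)$ be a directed graph with an origin $s$ and a destination $t$. In the Network Disconnection Game of Baïou and Barahona [3] the players are the arcs, and a coalition is worth the largest number of disjoint $st$-cuts that it contains. They use the nucleolus [20] $x^*$ of this game to measure the importance of each arc as a checkpoint, and compute it with $O(m^2)$ minimum cuts. Here we study the simplest question that this measure should answer: given two arcs $a$ and $a'$, is $x^*(a)>x^*(a')$? We call this the *Ranking Problem*.

One might expect a few minimum cuts to be enough. The input has no weights, and two breadth-first searches describe the core. Moreover the nucleolus is a lexicographically optimal flow. When only the arcs leaving the source are compared, as in [16], such a flow is given by a single parametric flow computation [10].

We show that the right number of minimum cuts is $n$, up to logarithmic factors. First we prove that two parties who share the arcs need $\Omega(n^2/\log^2n)$ bits to solve the Ranking Problem, almost as many as to send the whole graph. Then we prove that a minimum cut of the type used in [3] costs them only $O(n\log^2n)$ bits, for any real weights. So an algorithm that accesses the graph through these cuts, degrees and distances makes $\Omega(n/\log^4n)$ queries. To see that this is nearly tight, we show that the algorithm of [3] needs $O(n\log n)$ minimum cuts if it reuses the cuts already found.

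Next we consider unrestricted algorithms. Under the $k$-Cycle Hypothesis [2], the Ranking Problem has no $O(m^{2-\epsilon})$ algorithm on a word RAM. We also show that it is P-complete. All the lower bounds come from one construction, where the nucleolus of an unweighted network carries out arithmetic on long numbers. The two payoffs compared are exponentially close. We also give bounds for computing $p$ bits of one payoff, but they say nothing about inverse-polynomial accuracy.

Computing the nucleolus is NP-hard for flow games with general capacities [6] and for minimum cost spanning tree games [7]. For the present game we know of no earlier lower bound. Algorithms for flows that are lexicographically optimal on an arbitrary arc set appear in [9]. Circuits were simulated by maximum flows in [11], using exponentially large capacities. Our encoding of a trace by two chains is adapted from a reduction of Potechin and Shallit [17] for unary automata. Blikstad et al. [5] used cutting planes to solve transshipment problems with polynomially bounded data in $O(n\log^2n)$ bits. To allow real weights we combine their method with an idea of Jiang [14].

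The plan is the following. Section 2 recalls the facts that we need, and Section 3 contains the construction. Section 4 treats communication and minimum cuts, and Section 5 treats running time. Section 6 shows that five arcs cannot be replaced by four.

## 2. Preliminaries

We write $n=|V|$, $m=|A|$ and $\alpha^+=\max\{\alpha,0\}$. Logarithms are binary, and $\tilde O$ hides logarithmic factors. All networks contain an $st$-path and have no parallel arcs. A network has *depth five* if every arc lies on an $st$-path and every $st$-path has five arcs.

**2.1. The nucleolus as a flow.** Let $A_0$ be the set of arcs that lie on no shortest $st$-path. Theorem 3 and Lemmas 6 and 7 of [3] give the description below.

**Theorem 1** ([3]). *The core consists of the $st$-flows of value one that vanish on $A_0$. The nucleolus $x^*$ is the unique such flow whose components, sorted non-decreasingly, form a lexicographically maximum vector.*

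**2.2. Minimum cuts.** A node set is *closed* if no arc leaves it. By a *minimum cut problem* we mean the problem of [3, Sub-section 2.3]: given $b:V\to\mathbb R$, find a closed set $S$ minimizing $b(S)$. Its flow network gives infinite capacity to the original arcs. It also has an arc of capacity $|b(v)|$ from a new source to $v$ if $b(v)<0$, and from $v$ to a new sink if $b(v)>0$.

The algorithm of [3] works in stages. The arcs whose payoff is not yet fixed are *free*; initially these are the arcs of $A\setminus A_0$. Let $S$ be closed with respect to the free arcs. Let $f(S)$ be the number of free arcs entering $S$, and $b(S)$ their total payoff. Both are sums of known node weights, the second by flow conservation. If $f(S)>0$, set $\rho(S)=b(S)/f(S)$.

A stage finds $\lambda^*=\min\rho(S)$, which is the smallest payoff of a free arc. It then fixes at $\lambda^*$ the free arcs entering a minimizer. This splits a connected component of the graph of free arcs. Hence there are at most $n-1$ stages, and at most $n-1$ distinct positive payoffs.

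**2.3. Communication.** Two parties, Alice and Bob, know $V$, $s$, $t$ and the arcs whose payoffs are in question. The other arcs are divided between them. They share random bits and may err with probability $1/3$. Only the bits exchanged are counted. Deciding whether two subsets of a set of size $K$ intersect, when each party holds one, requires $\Omega(K)$ bits [15], [19].

## 3. Networks that compute

**3.1. Prescribing the nucleolus.** Let $H$ be an undirected graph, possibly with loops, without parallel edges or isolated nodes. Let $E(v)$ be the set of edges at $v$, where a loop counts once. Edge weights $w\ge1$ are *admissible* if

- $\beta(v)=w(E(v))$ is an integer for each node $v$, and
- each edge has an end $v$ such that it is a heaviest edge of $E(v)$.

The second condition is the bottleneck condition of max-min fairness [4].

Let $T=\sum_v\beta(v)$. The network $G(H,\beta)$ has nodes $s,t$, nodes $s_i,t_i$ for $1\le i\le\max\beta$, and two nodes $v',v''$ for each node $v$ of $H$. It has three kinds of arcs:

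- *outer arcs* $(s,s_i)$ and $(t_i,t)$;
- *unit arcs* $(s_i,v')$ and $(v'',t_i)$, for $1\le i\le\beta(v)$;
- *middle arcs* $(u',v'')$ and $(v',u'')$ for each edge $uv$, where a loop gives one arc.

This network has depth five. It can be built from $H$ and $\beta$ without knowing $w$.

**Lemma 2.** *If $w$ is admissible, the nucleolus of $G(H,\beta)$ pays $w(e)/T$ to the middle arcs of each edge $e$.*

*Proof.* Put $w(e)/T$ on the middle arcs and $1/T$ on the unit arcs, and complete this on the outer arcs to a flow $x$ of value one. Since $x\ge1/T$, Theorem 1 gives $x^*\ge1/T$. The $T$ unit arcs on each side carry one unit in total, so $x^*=x$ on the unit arcs, and then on the outer arcs.

Suppose that $x^*\neq x$. Among the arcs where they differ, choose one whose $x$-value $\lambda$ is smallest. At one of its ends all middle arcs have $x$-value at most $\lambda$. Both flows have the same sum over these middle arcs, so one of them, $\bar a$, has $x^*(\bar a)<x(\bar a)$. The choice of $\lambda$ gives $x(\bar a)=\lambda$. Thus $x^*$ has all the components of $x$ that are below $\lambda$, and at least one more below $\lambda$. Its sorted vector is lexicographically smaller than that of $x$, a contradiction. $\square$

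**3.2. Circuits.** A *circuit* is a sequence of gates $1,\dots,g$. Gate $v$ has a set of inputs $I(v)\subseteq\{1,\dots,v-1\}$, and produces $q_v\ge1$ copies of a value $z_v$. Each copy can be used once, that is, $v$ is an input of at most $q_v$ gates. Gate 1 has $q_1=z_1=1$. Writing $\alpha_v=\sum_{u\in I(v)}z_u$, every other gate is either

- *linear*, with $z_v=-\alpha_v/q_v$, or
- a *rectifier*, with $q_v=1$ and $z_v=\alpha_v^+/2$.

As the gates are evaluated, the sum of the absolute values of the unused copies never increases. Therefore $|\alpha_v|\le1$ and $|z_v|\le1$.

The *profile* of a circuit lists for each gate $v$ its type, the numbers $q_v$, $|I(v)|$ and $\sum_{u\in I(v)}u$, and the number of gates that use $v$. Let $M$ be the least power of two with $M\ge2g+2$ and $M\ge\max q_v$.

**Lemma 3.** *Given a circuit, one can build in $\tilde O(m)$ time a network of depth five with $n=O(M)$ and $M\le m=O(\sum q_v+M\log M)$, and two arcs $a,a'$ such that*
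$$x^*(a)-x^*(a')=\frac{z_g}{MT},\qquad\text{where } 1\le T\le m .$$
*Each pair $(u,v)$ with $u\in I(v)$ contributes two arcs. The rest of the network, including $a$ and $a'$, depends only on the profile.*

*Proof.* Set $\eta=1/M$ and $\theta_v=2+2v\eta$. We build a graph $H$ where $z_v$ is a small deviation from the level $\theta_v$.

The *working nodes* are the gates, an extra node $\bar v$ for each rectifier $v$, and a node $o$. There are at most $M$ of them. For the other gates we put $\bar v=v$. We also use nodes $d_1,\dots,d_M$, and nodes $c_i$ for $0\le i<\log M$. We begin with the following edges.

1. Each gate $v$ gets $q_v$ edges of weight $\theta_v+\eta z_v$. One goes to $\bar u$ for each $u$ with $v\in I(u)$. The others go to $d_1,d_2,\dots$.
2. Each rectifier $v$ gets an edge $\bar vv$ of weight $\theta_v-\eta z_v$, and an edge $\bar vd_1$ of weight $\theta_v-\eta(\alpha_v-z_v)$.
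3. The edge $od_1$ has weight $\theta_g$.

The edges created for gate $v$ have weights in $[\theta_v-\eta,\theta_v+\eta]\subseteq[2,3]$. With $\Theta_v=\sum_{u\in I(v)}\theta_u$, the sums of weights at the working nodes are

- $\theta_1+\eta$ at gate 1, and $\theta_g$ at $o$;
- $\Theta_v+q_v\theta_v$ at a linear gate $v$;
- $\Theta_v+2\theta_v$ at $\bar v$ and $2\theta_v$ at $v$, for a rectifier $v$.

The unknown values have cancelled. Each sum is a multiple of $\eta$ that is determined by the profile. Now we make all sums integral.

4. For each working node take $j\in\{0,\dots,M-1\}$ so that adding $j\eta$ makes its sum an integer. For each term $2^i$ in the binary expansion of $j$, join the node to $c_i$ with weight $1+2^i\eta$. Then join $c_i$ to $d_1,d_2,\dots$ with this same weight, until it has $M$ edges. Thus $\beta(c_i)=M+2^i$.
5. If $d_i$ now has $\ell$ edges, add a loop whose weight makes $\beta(d_i)=3\ell+3$.

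We check the bottleneck condition. A loop has weight at least 3, so it is heaviest at its node. The edges at $c_i$ have equal weights, smaller than 2. The edges coming from the inputs of $v$ have weight at most $\theta_{v-1}+\eta=\theta_v-\eta$. Since rectifiers have $z_v\ge0$, the edges that item 1 gives to $v$ are heaviest at $v$.

For a rectifier, $\alpha_v-z_v\le z_v$, so $\bar vd_1$ is heaviest at $\bar v$. If $\alpha_v\ge0$ equality holds, and $\bar vv$ is also heaviest at $\bar v$. Otherwise $z_v=0$, and $\bar vv$ is heaviest at $v$. Thus the weights are admissible.

In $G(H,\beta)$ take $a=(g',d_1'')$ and $a'=(o',d_1'')$, and apply Lemma 2. The graph $H$ has $O(M)$ nodes, at least $M$ edges, and $O(\sum q_v+M\log M)$ edges. Since $\beta(v)\le3|E(v)|$ for every node, the size bounds follow. The construction never evaluates the circuit, and uses only numbers of $O(\log M)$ bits. $\square$

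**3.3. Traces.** Now we design a circuit that stores the trace of a matrix product as a middle digit of a long number, and then extracts this digit.

**Theorem 4.** *Let $N\ge2$ be a power of two. Let $B_1,\dots,B_k$ be 0-1 matrices with at most $N$ rows and columns each, given by the positions of their $\sigma$ ones. Assume that $P=B_1\cdots B_k$ is an $r\times r$ matrix, and let $0\le\tau\le N^k$ be an integer. In $\tilde O(\sigma+kN)$ time one can build a network of depth five, with $n=O(kN\log N)$ and $m=\tilde O(\sigma+kN)$, and arcs $a,a'$ such that*
$$x^*(a)>x^*(a')\iff\operatorname{tr}P>\tau,\qquad |x^*(a)-x^*(a')|\ge2^{-O(kr\log N)}.$$

*Proof.* Let $\alpha$ be a sum of available copies from distinct gates, and let $0\le j\le\ell$. A *block* produces $2^j$ copies of $\pm2^{-\ell}\alpha$, with either sign. It is a chain of linear gates: $\ell-j$ gates with $q=2$, one gate with $q=1$ if the sign must be corrected, and a last gate with $q=2^j$. Set $X=4N^k$ and $\gamma=1/(2N^k)$.

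*The first chain.* Produce two copies of $1/2$. From one of them produce $\gamma$. From the other, a chain of $r$ blocks produces two copies of $X^{-i}/2$ for $i=1,\dots,r$, each block using one copy from the previous one.

*The matrices.* Each row of each $B_h$ has a block that divides by $N$, and sends one copy to each column where the row has a one. It produces the least power of two copies that suffices. Row $i$ of $B_1$ has input $X^{-i}/2$. The inputs of row $i$ of $B_{h+1}$ are the copies sent to column $i$ of $B_h$. So the copies sent to column $j$ of $B_k$ add up to $y_j=\gamma\sum_iP_{ij}X^{-i}$.

*The second chain.* With $r$ blocks compute $Y_j=(Y_{j-1}+y_j)/X$, where $Y_0=0$. Then
$$Y_r=\gamma\xi,\qquad \xi=\sum_{i,j}P_{ij}X^{j-i-r-1}.$$
The entries of $P$ with a given value of $j-i$ add up to at most $N^k=X/4$. Hence $0\le\xi\le1/2$. In $X^r\xi$ the terms with $j>i$ are integers. The others add up to $(\operatorname{tr}P+\zeta)/X$, where
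$$0\le\zeta\le\frac{X}{4(X-1)}\le\frac13 .$$
In particular their sum is less than $1/2$. Let $\phi_i$ be the distance from $2^i\xi$ to the nearest integer, and let $L=r\log X$. We obtain
$$\phi_0=\xi,\qquad\phi_{i+1}=2\phi_i-(4\phi_i-1)^+,\qquad\phi_L=\frac{\operatorname{tr}P+\zeta}{X}.\tag{1}$$

*Removing the leading digits.* Let $\gamma_i=\gamma/16^i$. Suppose that we have a copy of $\gamma_i\phi_i$ and a copy of $\gamma_i$, as we do for $i=0$. Produce two copies of $\gamma_i\phi_i/2$ and two of $\gamma_i/2$. Using one of each, give the input $\gamma_i\phi_i/2-\gamma_i/8$ to a rectifier. Its value is $\gamma_{i+1}(4\phi_i-1)^+$. From the other two copies produce $\gamma_i\phi_i/8=2\gamma_{i+1}\phi_i$ and $\gamma_{i+1}$. By (1), a subtraction gives $\gamma_{i+1}\phi_{i+1}$. This takes $O(1)$ gates, and we do it $L$ times.

*The comparison.* Halve $\gamma_L$ successively $1+\log X$ times, keeping a spare copy each time. Adding the appropriate spare copies gives $\gamma_L(2\tau+1)/(2X)$. We subtract this from $\gamma_L\phi_L$ and obtain
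$$z_g=\frac{\gamma_L}{X}\Big(\operatorname{tr}P-\tau-\frac12+\zeta\Big).$$
This is positive exactly when $\operatorname{tr}P>\tau$, and $|z_g|\ge\gamma_L/(6X)=2^{-O(kr\log N)}$.

We have used $g=O(r\log X+kN\log N)=O(kN\log N)$ gates, with $q_v\le N$ and $\sum q_v=O(\sigma+g)$. Lemma 3 completes the proof. $\square$

## 4. The number of minimum cuts

**4.1. A lower bound.** We start with the communication needed for the nucleolus.

**Theorem 5.** *On networks of depth five with at most $n$ nodes, the Ranking Problem requires $\Omega(n^2/\log^2n)$ bits of communication. For $\log^3n\le p\le n$, computing one given payoff within $2^{-p}$ requires $\Omega(np/\log^2n)$ bits.*

*Proof.* Use Theorem 4 with $k=2$, $\tau=0$ and $N=\Theta(n/\log n)$, where $N$ is small enough to give at most $n$ nodes. Alice holds an $r\times N$ matrix $B_1$, and Bob holds an $N\times r$ matrix $B_2$. Then $\operatorname{tr}(B_1B_2)>0$ exactly when $B_1$ and $B_2^{\mathsf T}$ have a one in the same position. Deciding this requires $\Omega(rN)$ bits.

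The parties first exchange their row sums. This determines the list of gates and how often each is used. It also determines all sets $I(v)$, except for the $O(N)$ gates that collect the copies sent to a column. Each of these sets is known to the owner of that matrix, who announces $|I(v)|$ and $\sum_{u\in I(v)}u$.

After these $O(N\log N)$ bits both parties know the profile. By Lemma 3 they know the nodes and the arcs $a,a'$, and each remaining arc is known to one of them. So comparing $x^*(a)$ and $x^*(a')$ requires $\Omega(rN)-O(N\log N)$ bits.

For the first claim take $r=N$. For the second take $r=\lfloor cp/\log n\rfloor$. If the constant $c>0$ is small enough, then $r\le N$ and the two payoffs differ by more than $2^{1-p}$. A constant number of approximate computations of each then decides the comparison. In both cases $\log N=o(r)$, and the bounds follow. $\square$

In contrast, a minimum cut is cheap. Later stages of the algorithm of [3] may have very long weights, so we need a bound that does not depend on them.

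**Lemma 6.** *If both parties know $b:V\to\mathbb R$, they can find a closed set of minimum weight, and a maximum flow in the associated network, with $O(n\log^2n)$ bits.*

*Proof.* They perturb $b$ to $\hat b$ so that all subsets of $V$ have different weights, and strict inequalities between weights are preserved. We identify sets with their incidence vectors. The protocol is below.

**Step 0.** Set $Z=\{0,1\}^V$.

**Step 1.** If $|Z|=1$, output its element and stop. Otherwise let $\bar\pi$ be the centroid of $K=\operatorname{conv}Z$ in its affine hull.

**Step 2.** If a party has an arc $(u,v)$ with $\bar\pi(u)>\bar\pi(v)$, one such arc is announced, and all $\pi$ with $\pi(u)>\pi(v)$ are removed from $Z$. If not, all $\pi$ with $\hat b\pi>\hat b\bar\pi$ are removed. Go to Step 1.

When no arc is announced, the upper level sets of $\bar\pi$ are closed, and $\bar\pi$ is a convex combination of them. Hence the $\hat b$-optimal closed set is never removed. In both cases the remaining points lie on one side of a hyperplane through $\bar\pi$ that does not contain $K$.

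If $K$ has dimension $d$, let $\nu(K)$ be $d!$ times its volume, measured so that the lattice of integer points in its affine hull has determinant one. This is a positive integer, and initially it is $n!$.

If an iteration preserves the dimension, it multiplies $\nu$ by at most $1-1/e$. This is Grünbaum's bound [13] for the part of a convex body on one side of a hyperplane through its centroid.

If the dimension drops, $\nu$ does not increase. To see this, start from the new polytope and repeatedly add a point of the old set $Z$ that is outside the current affine hull. Each addition forms a pyramid, and multiplies $\nu$ by its lattice height, a positive integer. The last pyramid is contained in $K$ and has the same dimension.

So there are $n+O(\log n!)$ iterations, each of $O(\log n)$ bits. All removals are also valid for the graph of announced arcs, so this graph has the same minimum cut value. Both parties know it, and a maximum flow in its network is a maximum flow in the whole network. $\square$

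A *cut algorithm* is given $V$, $s$, $t$ and the arcs in question, and learns about $A$ only through queries. In each query it chooses any $W\subseteq V\times V$, and obtains one of the following for the graph $(V,A\cap W)$:

- all in-degrees and out-degrees;
- all distances from, or to, a chosen node;
- a minimum cut and a maximum flow as in Sub-section 2.2, for chosen real weights $b$.

Queries are adaptive, and all other computation is free. The algorithm may be randomized, and must be correct with probability at least $2/3$ whichever optimal solutions are returned.

The algorithm of [3] is a cut algorithm. Two distance queries give a set $W$ that selects $A\setminus A_0$. The sets found at earlier stages then select the free arcs, and the arcs fixed at each stage. The node weights are computed from the degrees of these subgraphs.

**Theorem 7.** *On networks of depth five with at most $n$ nodes, every cut algorithm for the Ranking Problem makes $\Omega(n/\log^4n)$ queries in the worst case. For $\log^3n\le p\le n$, a cut algorithm needs $\Omega(p/\log^4n)$ queries to compute one given payoff within $2^{-p}$.*

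*Proof.* Alice and Bob both run the algorithm. A degree query costs $O(n\log n)$ bits. So does a distance query, by announcing the nodes of a breadth-first search level by level. A minimum cut costs $O(n\log^2n)$ bits by Lemma 6. Now apply Theorem 5. $\square$

**4.2. An upper bound.** Since $n$ degree queries reveal the graph, Theorem 7 is tight up to logarithmic factors. Now we show that the method of [3] also nearly attains it. In the notation of Sub-section 2.2, we run each stage as below. Only the starting point of Newton's method is changed.

**Step 0.** Let $\lambda_1$ be the least current ratio $\rho(S)$ of a stored set with $f(S)>0$, or $2$ if there is none. Set $i=1$.

**Step 1.** With one minimum cut, find a closed set $S_i$ maximizing $\lambda_if(S)-b(S)$. Let $h_i$ be the maximum.

**Step 2.** If $h_i=0$, stop with the set that defined $\lambda_i$. Otherwise store $S_i$, set $\lambda_{i+1}=\rho(S_i)$, increase $i$, and go to Step 1.

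Stored sets are kept for all later stages, where they remain closed.

**Theorem 8.** *This algorithm computes the nucleolus with $O(n\log n)$ minimum cuts.*

*Proof.* Fix a stage, and write $f_i=f(S_i)$ and $D_i=\lambda_i-\lambda^*$. Then $D_i\le h_i\le mD_i$. If $h_{i+1}>0$, the optimality of $S_i$ gives, as in [18],
$$h_i\ge h_{i+1}+(\lambda_i-\lambda_{i+1})f_{i+1}=h_{i+1}+h_if_{i+1}/f_i .$$
Hence $h_{i+1}f_{i+1}\le h_if_i/4$. Take an integer $J=O(\log n)$ with $4^J>m^3$. Then $mD_{i}<D_{i-J}$ whenever $i>J$ and $D_i>0$.

For each $i\in\{1+J,1+2J,\dots\}$ with $D_i>0$, *mark* the largest payoff $\mu_i$ of a free arc entering $S_{i-1}$. These arcs have payoffs at least $\lambda^*$, with average $\lambda_i$. So
$$\lambda^*<\lambda_i\le\mu_i\le\lambda^*+mD_i<\lambda_{i-J}.$$
Thus the values marked in this stage are distinct, and lie strictly between $\lambda^*$ and $\lambda_1$.

Suppose that one of them, $\mu$, was marked in an earlier stage through a set $S$. Since $\mu>\lambda^*$, the arc of payoff $\mu$ entering $S$ is still free. Then $\lambda_1\le\rho(S)\le\mu$, a contradiction.

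So there are at most $n-1$ marks in total. A stage with $j$ marks uses at most $J(j+1)+1$ minimum cuts, and there are at most $n-1$ stages. $\square$

## 5. Running time

Here the model is a word RAM with words of logarithmic length, and algorithms may be randomized. The *$k$-Cycle Hypothesis* [2] states that for every $\epsilon>0$ there is a $k$ such that directed cycles of length $k$ cannot be detected in $O(\sigma^{2-\epsilon})$ time in graphs with $\sigma$ arcs. Several other fine-grained hypotheses have recently been refuted, see [8]. We know of no refutation of this one, and only the next theorem uses it.

**Theorem 9.** *Assume the $k$-Cycle Hypothesis, and fix $\epsilon>0$ and $0<\kappa\le1$. On networks of depth five, the Ranking Problem cannot be solved in $O(m^{2-\epsilon})$ time, and one given payoff cannot be computed within $2^{-m^\kappa}$ in $O(m^{1+\kappa-\epsilon})$ time.*

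*Proof.* We may assume $\epsilon<\kappa$. Fix $k\ge3$, and consider a graph with $\sigma$ arcs and no isolated nodes. Let $N=\Theta(\sigma)$ be a power of two that bounds its number of nodes.

As in [1], color the nodes at random with the residues modulo $k$. Let $B_h$ be the adjacency matrix from color $h-1$ to color $h$, padded with zeros to size $N\times N$. If $\operatorname{tr}(B_1\cdots B_k)>0$, there is a cycle of length $k$. If there is such a cycle, the trace is positive with probability at least $k^{-k}$. By Theorem 4, an $O(m^{2-\epsilon})$ algorithm for the Ranking Problem would detect these cycles in $\tilde O(\sigma^{2-\epsilon})$ time. This holds for every fixed $k$, contradicting the hypothesis.

For the second claim, divide the rows of $B_1$, and the corresponding columns of $B_k$, into $\tilde O(N^{1-\kappa})$ groups of size at most $\lceil N^\kappa/\log^2N\rceil$. Apply Theorem 4 to each group. Every row of $B_2$ has a gate, so $N\le m=\tilde O(N)$. The two payoffs differ by at least $2^{-O(N^\kappa/\log N)}$, which exceeds $2^{1-m^\kappa}$ for large $N$. Hence the approximations decide all the comparisons, after $O(\log N)$ repetitions to reduce the error. The total time is again $\tilde O(N^{2-\epsilon})$. $\square$

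The construction also applies to parallel algorithms.

**Theorem 10.** *The Ranking Problem is P-complete under logarithmic-space reductions, even on networks of depth five.*

*Proof.* The algorithm of [3] shows that it is in P, since each stage multiplies the common denominator by at most $m$. For hardness we use the evaluation of Boolean circuits of NOR gates, which is P-complete [12]. Constants are obtained from a NOR gate without inputs, whose value is 1.

Let $y_1,y_2,\dots$ be the Boolean values. Suppose that we have one copy of each of $\gamma,\gamma y_1,\dots,\gamma y_j$, where initially $j=0$ and $\gamma=1$. Produce two copies of half of each. A rectifier with input $(\gamma/2)(1-\sum y_i)$, summed over the inputs of the next NOR gate, has value $(\gamma/4)y_{j+1}$. Halve one remaining copy of each earlier quantity, and continue with $\gamma/4$.

At the end produce $\gamma(y-1/2)$, where $y$ is the output, and apply Lemma 3. Both constructions need only counting and addition of polynomially bounded integers, so they use logarithmic space. $\square$

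## 6. Shorter paths

Our networks have the smallest depth for which these lower bounds can hold.

**Theorem 11.** *If there are no parallel arcs and the distance from $s$ to $t$ is at most four, the nucleolus can be computed in $O(n+m)$ time.*

*Proof.* Delete $A_0$, and add a path before $s$ if needed, so that the distance is four. By Theorem 1 this does not change the other payoffs. For each node $v$ at distance two from $s$, let $\beta(v)$ be the larger of its in-degree and out-degree, and let $T=\sum\beta(v)$. Send $\beta(v)/T$ through $v$, divided equally among its entering arcs and equally among its leaving arcs. Call these arcs *inner*. They determine a flow $x\ge1/T$ of value one.

Since $x^*\ge1/T$, it sends at least $\beta(v)/T$ through each such $v$, and hence exactly this amount. Suppose that $x^*\ne x$. Take an inner arc where they differ, with smallest $x$-value $\lambda$. Some arc on the same side of the same node $v$ has $x$-value $\lambda$ and a smaller $x^*$-value. All arcs with $x$-value below $\lambda$ are unchanged, because the flow on an arc at $s$ or $t$ is a sum of flows on inner arcs. This contradicts Theorem 1, as in Lemma 2. $\square$
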